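# CHAINED COMPARISONS AND LOCALLY MINIMAX ESTIMATION OF LARGE RELATIVE RISKS IN PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

Chen and Zhou [*Ann. Statist.* **35** (2007) 888–916] estimated the log relative risk $\psi(b)-\psi(a)$ by comparing neighborhoods of $a$ and $b$ directly. The variance of such a comparison grows exponentially with the quantity estimated. We determine the attainable accuracy without bounding the risk function. The design is any fixed set of points in a metric space, $\psi$ is Lipschitz with a known constant and the baseline hazard is unknown. Censoring may depend on the covariates, provided that the probability of complete follow-up is bounded below.

The answer is the cost $\omega$ of the cheapest chain of comparisons among closely matched subjects. Suppose that $\omega$ is below both a small multiple of $(\log n)^{-2}$ and the distance between $a$ and $b$. Then it is, up to constants, the local minimax error at every risk function with half the permitted Lipschitz constant. One rank-based procedure attains it in polynomial time and supplies a uniformly valid confidence interval. For categorical covariates, $\omega$ has a closed form. For risk functions with Lipschitz constant $L$ on a $d$-dimensional cube and long follow-up, the sample size required is, up to logarithms, $L^{2d}$ on a grid, $L^{d+1}$ conditionally on a uniform random design, and $L^{\max(d,2)}$ on a duplicated grid.

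**1. Introduction.** In the nonparametric form of Cox's model [7], a subject with covariate $x$ has cumulative hazard

$$(1.1)\qquad \Lambda(t|x)=\Lambda_0(t)\exp\{\psi(x)\},$$

where $\Lambda_0$ and $\psi$ are both unknown. Subject $i$ has covariate $x_i$, survival time $T_i$ and censoring time $C_i$. The data are $Y_i=\min(T_i,C_i)$ and $\delta_i=I\{T_i\le C_i\}$, $i=1,\ldots,n$. The target is the log relative risk

$$\alpha=\psi(b)-\psi(a)$$

between two given covariate values.

Fan, Gijbels and King [9] estimated $\alpha$ by integrating a local estimate of $\psi'$; see also Honda [14]. Chen and Zhou [5] objected that one poorly estimated stretch spoils the whole integral, and compared the two neighborhoods directly. Their Remark 3 records a referee's suggestion to pass through a third point instead. This raises a general question. How much can the other subjects tell us about $\alpha$, and how should they be used?

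The question matters when $\alpha$ is large, because the high-risk neighborhood is then exhausted before the low-risk one produces failures. The information integral in Theorem 1 of [5] is at most a multiple of

$$\int_0^\infty\min(e^{-u},e^{-|\alpha|})\,du=(1+|\alpha|)e^{-|\alpha|}.$$

The global partial likelihood of Chen, Guo, Sun and Wang [4] and recent neural network estimators [11, 20] use all subjects. Their theory, however, treats the range of $\psi$ as fixed, so it does not show how the difficulty depends on that range or on gaps within it.

In this paper we answer the question, up to constant factors, for Lipschitz risk functions on arbitrary fixed designs. We define a quantity $\omega$, the cost of the best chain of comparisons leading from the time at which subjects near $a$ fail to the time at which subjects near $b$ fail. Theorem 1 gives an estimator with error of order $\omega$ whenever $\omega\le c(\log n)^{-2}$. Theorem 2 gives the matching local lower bound, when $a$ and $b$ are at least $\omega$ apart and $\psi$ has half the permitted Lipschitz constant. The constants depend only on a lower bound for the probability of complete follow-up and on the confidence level. They do not depend on the dimension, the design, the number of groups or the range of $\psi$.

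The optimal chain runs through time rather than through the covariate space, and it never estimates the risks of the intermediate subjects. With a categorical covariate, groups of size two can reduce the dependence on $|\alpha|$ from exponential to linear. With a continuous covariate in two or more dimensions, designs having the same density can require polynomially different sample sizes.

Several earlier ideas enter. Honoré [15] and Horowitz and Lee [16] recovered the baseline hazard from two durations that share an unknown risk, and our recursion rests on a form of their identity. Effective resistance governs estimation from paired comparisons on a given graph [6, 12, 13], and [6] allows a large overall range of scores. Here the comparisons are dependent, and the unknown risks decide which of them occur. Balancing worst-case bias against variance on a fixed design follows [1, 8], and evaluating the difficulty at each function follows [2]. Gao and Han [10] showed the value of unusually close pairs in random designs. One of our moment calculations resembles those for particle approximations [3]. The lower bound uses irregular censoring in the spirit of [18, 19].

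Section 2 defines $\omega$, constructs the estimator and states the theorems. Section 3 evaluates $\omega$ in examples, and Section 4 concludes. The proofs are in the Appendix.

**2. Chained estimators of the relative risk.** The covariates $x_1,\ldots,x_n$ and the points $a,b$ are fixed elements of a set carrying a known pseudometric $\rho$, with values in $[0,\infty]$. Our conditions are:

1. $|\psi(x)-\psi(x')|\le\rho(x,x')$ for all $x,x'$;
2. $\Lambda_0$ is finite, continuous and strictly increasing on $[0,\tau]$, with $\Lambda_0(0)=0$;
3. all the $T_i$ and $C_i$ are independent, $C_i\le\tau$, and $P(C_i=\tau)\ge\kappa$ for a fixed $\kappa\in(0,1)$.

The censoring laws are otherwise arbitrary. The choice $\rho=L\|x-x'\|^s$, $s\le1$, gives a Hölder class. A metric with values $0$ and $\infty$ gives a categorical covariate with unrestricted effects. Throughout, $\ell=\log n$, and $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

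2.1. *The cost of a chain.* Let $F_i$ be the distribution function of $T_i$ and let $S_i=1-F_i$. For a covariate value $x$, define $t_x$ and $\nu_x$ by

$$\Lambda_0(t_x)=\min\{e^{-\psi(x)},\Lambda_0(\tau)\},\qquad \nu_x=\Lambda(t_x|x).$$

Thus $t_x$ is a typical observed failure time at $x$, and $\nu_x$ has the order of the probability of observing a failure. Put

$$m(x,h)=\nu_x\,\#\{i:\rho(x_i,x)\le h\},\qquad \omega_x=\min_{h\ge0}\{h+m(x,h)^{-1/2}\}.$$

This is the usual sum of bias and standard deviation at $x$ when $\Lambda_0$ is known.

Let $\rho_i=\min_{j\ne i}\rho(x_i,x_j)$ be the distance from subject $i$ to its nearest neighbor. For $s\le t$, set

$$V(s,t,h)=\sum_{i:\rho_i\le h}F_i(s)S_i(t).$$

Roughly, $V$ counts pairs matched within a caliper $h$ in which one member fails by time $s$ and the other survives to time $t$. A *chain* from $s$ to $t$ consists of knots $s=s_0<\cdots<s_K=t$ and calipers $h_1,\ldots,h_K\ge0$. Its $k$th *link* is $(s_{k-1},s_k]$. Define

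$$(2.1)\qquad \Omega(s,t)=\inf_{\text{chains}}\left[\sum_{k=1}^Kh_k+\left\{\sum_{k=1}^K\frac1{V(s_{k-1},s_k,h_k)}\right\}^{1/2}\right],$$

with $\Omega(s,t)=0$ for $s\ge t$. Finally, let

$$(2.2)\qquad \omega=\omega_a+\omega_b+\Omega(t_a\wedge t_b,\ t_a\vee t_b).$$

2.2. *Estimation of the relative risk.* Take two independent subjects $(Y,\delta)$ and $(Y',\delta')$ with the same risk, and write $N(t)=I\{Y\le t,\delta=1\}$. Whatever that risk and the two censoring laws may be, for $z<s$,

$$E[\{\Lambda_0(Y'\wedge s)-\Lambda_0(Y'\wedge z)\}\,dN(t)]=P(\delta'=1,\ z<Y'\le s,\ Y\ge t)\,d\Lambda_0(t).$$

This identity extends any multiple of $\Lambda_0$ from earlier to later times. We use it to continue the Nelson–Aalen estimator at $a$ beyond the time at which the subjects near $a$ have failed.

*Matching.* Repeatedly pair the two closest unpaired subjects. Let $\rho_p$ be the distance within pair $p$. Its first member has data $(Y_p,\delta_p)$ and counting process $N_p$, and its second member has data $(Y_p',\delta_p')$. Assign each pair, and the remaining subject if there is one, independently and uniformly to one of four folds, called *pilot*, *start*, *bridge* and *end*. For any fold, let

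$$D(z,s,t,h)=\#\{p\text{ in the fold}:\rho_p\le h,\ \delta_p'=1,\ z<Y_p'\le s,\ Y_p\ge t\}.$$

*Tuning.* This step uses only the pilot fold. For $x=a,b$, let $\hat m(x,h)$ be the number of observed failures within distance $h$ of $x$. Let $\hat h_x$ minimize $h+\hat m(x,h)^{-1/2}$, with minimum $\hat\omega_x$. Let $\hat A_x$ be the Nelson–Aalen estimator of the subjects within $\hat h_x$ of $x$, and put

$$\hat t_x(u)=\inf\{t:\hat A_x(t)\ge u\min(1,\hat A_x(\tau))\}.$$

If necessary, interchange $a$ and $b$, and reverse the sign of the final estimate, so that $\hat t_a(1/4)\le\hat t_b(1/4)$. Choose $J=\lceil\ell\rceil$ landmark times

$$z_j=\hat t_a\{j/(10J)\},\qquad j=1,\ldots,J.$$

Now replace $V(s,t,h)$ in (2.1) by $\min_jD(z_j,s,t,h)$. Select a chain from $s_0=\hat t_a(1/4)$ to $s_K=\hat t_b(1/4)$ whose cost $\hat\Omega$ is at most twice the minimum. Put

$$\hat\omega=\hat\omega_a+\hat\omega_b+\hat\Omega.$$

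*Continuation.* Let $\hat A$ be the Nelson–Aalen estimator of the start subjects within $\hat h_a$ of $a$. For $t\le s_0$, put $\hat\Lambda_j(t)=\{\hat A(t)-\hat A(z_j)\}_+$. On the links $k=1,\ldots,K$ in turn, use the bridge fold to define

$$(2.3)\qquad d\hat\Lambda_j(t)=\frac{\sum_{p:\rho_p\le h_k}\hat\Lambda_j(Y_p'\wedge s_{k-1})\,dN_p(t)}{1\vee D(z_j,s_{k-1},t,h_k)},\qquad s_{k-1}<t\le s_k.$$

*Comparison.* Among the end subjects within $\hat h_b$ of $b$, let $O_j$ be the number of observed failures in $(z_j,s_K]$, and let $\hat H_j=\sum_i\hat\Lambda_j(Y_i\wedge s_K)$. The estimator compares observed with expected failures:

$$(2.4)\qquad \hat\alpha=\log\Big(\sum_jO_j\Big/\sum_j\hat H_j\Big).$$

We set $\hat\alpha=0$ if it is undefined, and $\hat\omega=\infty$ if the tuning step is undefined.

THEOREM 1. *Let $\gamma\in(0,1)$ and $n\ge n_0(\kappa,\gamma)$. For every design and every model satisfying conditions 1–3:*

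(a) $P(\hat\omega\le\ell^{-2},\ |\hat\alpha-\alpha|>C\hat\omega/\gamma)\le\gamma$;

(b) *if $\omega\le c\ell^{-2}$, then $\hat\omega\le C\omega\le\ell^{-2}$ with probability at least $1-1/n$.*

The interval $\hat\alpha\pm C\hat\omega/\gamma$, replaced by the whole line when $\hat\omega>\ell^{-2}$, therefore has coverage at least $1-\gamma$ over the entire model. Under the hypothesis of (b), its length is $O(\omega/\gamma)$ with probability at least $1-1/n$.

2.3. *Optimality.* For given $(\psi,\Lambda_0)$, let $\mathcal N$ consist of all models that satisfy conditions 1–3 and whose risk function and baseline obey

$$\sup_x|\tilde\psi(x)-\psi(x)|\le\tfrac1{10},\qquad \sup_{0<t\le\tau}|\log\tilde\Lambda_0(t)-\log\Lambda_0(t)|\le\tfrac1{10}.$$

Write $\tilde\alpha$ and $\tilde\omega$ for the corresponding values of $\alpha$ and $\omega$.

THEOREM 2. *Suppose that $2\psi$ satisfies condition 1, that $\Lambda_0$ satisfies condition 2 and that $n\ge n_0(\kappa)$. For every design,*

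$$\inf_{\check\alpha}\ \sup_{\mathcal N}\ P\big[|\check\alpha-\tilde\alpha|\ge c\min\{\omega,\rho(a,b),\ell^{-1}\}\big]\ge\tfrac13,$$

*where the infimum is over all estimators, including those that depend on $(\psi,\Lambda_0)$. Moreover, if $\omega\le c$, then $\tilde\omega\le C\omega$ throughout $\mathcal N$.*

Together, the theorems show that $\omega$ is the order of the minimax error over $\mathcal N$ whenever $\omega\le\min\{c\ell^{-2},\rho(a,b)\}$. The term $\rho(a,b)$ is needed because the estimator $0$ never errs by more than that.

REMARK 1. If $|\alpha|\le2$ and $\omega_a,\omega_b\le1/4$, Lemma 1 in the Appendix gives $\omega\asymp\omega_a+\omega_b$. For moderate relative risks, intermediate subjects can thus change only the constant. This agrees with the experience reported in Remark 3 of [5].

REMARK 2. Moving a knot down to the nearest observed pilot time does not increase the empirical cost, so the procedure depends only on ranks. Also, $\sqrt R=\inf_{\epsilon>0}(R/\epsilon+\epsilon/4)$. A suitable chain is therefore found by one shortest path computation for each of $O(\log n)$ dyadic values of $\epsilon$.

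REMARK 3. The difference between two treatment groups at a covariate value $x$ is a special case. Take $a=(x,\text{control})$ and $b=(x,\text{treated})$, with infinite distance between the groups.

**3. Examples.** We evaluate $\omega$ for a categorical covariate and for three continuous designs.

3.1. *A categorical covariate.* Let $\rho$ be $0$ within groups and $\infty$ between them. The number of groups, their sizes and their effects are arbitrary. Let $n_a,n_b$ be the sizes of the two groups compared, labeled so that $t_a\le t_b$.

COROLLARY 1. *If $n_a\nu_a\ge16$ and $n_b\nu_b\ge16$, then*

$$(3.1)\qquad \omega^2\asymp\frac1{n_a\nu_a}+\frac1{n_b\nu_b}+\int_{t_a}^{t_b}\frac{d\log\Lambda_0(t)}{\sum_i^*F_i(t)S_i(t)},$$

*where the starred sum is over subjects in groups of size at least two.*

The integral is the resistance of a wire laid along the axis $\log\Lambda_0$. Its conductivity at time $t$ is the variance of the number of these subjects with $T_i\le t$.

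For instance, let $n_a=n_b=N\ge16$, $\nu_a=\nu_b=1$ and $1\le|\alpha|\le N$. Add $N$ groups whose log risks are evenly spaced between $\psi(a)$ and $\psi(b)$. If they have size two, then $\omega^2\le C\alpha^2/N$. If they have size one, then $\omega^2\ge ce^{|\alpha|}/(N|\alpha|)$.

3.2. *A continuous covariate.* Let the covariate space be $[0,1]^d$, with $\rho=L\|x-x'\|_\infty$ and $L\ge1$. Assume that $\nu_a=\nu_b=1$. Define

$$r=\Big(\frac{L^d}{n}\Big)^{1/(d+2)}+\frac L{\sqrt n}+r',$$

where $r'$ depends on the design as follows.

| Design | $r'$ |
|---|---|
| Regular grid | $L^2n^{-1/d}/\log n$ |
| Independent uniform points | $(L^{d+1}/n)^{2/(d+2)}$ |
| Regular grid, each point used twice | $0$ |

COROLLARY 2. *Let $n$ be large, and allow the constants to depend on $d$. If $r\le\ell^{-2}$, then $\omega\le Cr$ for every $a,b$ and every $\psi$ satisfying condition 1. If $a=(0,\ldots,0)$, $b=(1,\ldots,1)$ and $\psi(x)=-Lx^{(1)}/2$, then $\omega\ge c\min(r,\ell^{-2})$. For the random design, each assertion holds with probability tending to one, when $\psi,a,b$ are chosen independently of the design.*

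The first term of $r$ is the classical rate, which requires $n$ to exceed $L^d$. Up to logarithms, the remaining terms raise this requirement to $L^{2d}$, $L^{d+1}$ and $L^{\max(d,2)}$, respectively.

**4. Conclusion.** For Lipschitz risk functions, and in the range covered by the theorems, the accuracy attainable for a relative risk is determined by the two neighborhoods and by the best chain of matched comparisons between their failure times.

We have not determined the risk when $\omega$ exceeds a small multiple of $(\log n)^{-2}$. We have not used smoothness beyond the Lipschitz condition or evaluated the constants. For designs without replicates, the lower bound uses censoring that varies from one design point to the next, and better rates may be possible if censoring is known not to depend on the covariates. When every design point is replicated, the lower bound uses no censoring before $\tau$.

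## APPENDIX: PROOFS

By a change of time scale, assume that $\Lambda_0(t)=t$. Write $\theta_x=e^{\psi(x)}$ and $\theta_i=\theta_{x_i}$, and let $\theta_p,\theta_p'$ be the rates of the two members of pair $p$. Then $t_x=\min(1/\theta_x,\tau)$ and $\nu_x=\theta_xt_x$. We take $n$ large and repeatedly use

$$\kappa e^{-\theta_it}\le P(Y_i\ge t)\le e^{-\theta_it},\qquad F_i(ut)\ge uF_i(t)\qquad(t\le\tau,\ 0\le u\le1).$$

Let $\mu(z,s,t,h)$ be the expectation of $D(z,s,t,h)$, which is the same for all folds.

LEMMA 1. (a) *$\Omega$ is subadditive, and it does not increase when its interval shrinks.*

(b) *If $\omega_x\le1/4$, then $\Omega(t_x/8,t_x)\le C\omega_x$.*

(c) *If $h\le1/12$ and $2z\le s\le t\le\tau/2$, then $\mu(z,s,t,2h)\ge cV(2s,2t,h)$.*

PROOF. For (a), concatenate or restrict chains.

For (b), let $h$ attain $\omega_x$. The ball of radius $h$ about $x$ contains at least two subjects. Each has $\rho_i\le2h$ and $F_i(t_x/8)S_i(t_x)\ge c\nu_x$. Use a single link with caliper $2h$.

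For (c), call a pair close if $\rho_p\le2h$. By the greedy construction, subjects outside close pairs are more than $2h$ apart. If such a subject has $\rho_i\le h$, its nearest neighbor therefore belongs to a close pair, and no other such subject has the same nearest neighbor. We can thus charge each subject with $\rho_i\le h$ to a close pair whose members are both within $3h$ of it, charging no pair more than four times. Since $e^{3h}\le4/3$ and $z+t\le3t/2$, that pair is counted in $D(z,s,t,2h)$ with probability at least

$$\tfrac14\kappa^2e^{-\theta_p'z-\theta_pt}\{1-e^{-\theta_p'(s-z)}\}\ge cF_i(2s)S_i(2t).\qquad\square$$

LEMMA 2. *There is an event $G$, of probability at least $1-1/n$, on which the following hold in every fold.*

(i) *Every count $D(z,s,t,h)$ is within $C(\sqrt{\ell M}+\ell)$ of $M$, both when $M=\mu(z,s,t,h)$ and when $M$ is its conditional expectation given the folds.*

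(ii) *Let $x\in\{a,b\}$, $h\le1$ and $m=m(x,h)$. The subjects of the fold within $h$ of $x$ have at most $C(m+\ell)$ observed failures. If $m\ge\ell^2$, they have at least $cm$ observed failures, at least $cm/\nu_x$ of them are at risk at $t_x$, and their Nelson–Aalen estimator is within $C\nu_x(h+\sqrt{\ell/m})$ of $\theta_xt$ on $[0,t_x]$.*

(iii) *Every observed failure satisfies $n^{-3}\le\theta_iY_i\le3\ell$.*

PROOF. Choose $O(n)$ grid points so that the expected number of $Y_i$ strictly between consecutive points is at most one. Each count in (i) lies between two counts with open or closed limits on this grid, whose means differ by at most three. Only $O(n)$ values of $h$ matter. Bernstein's inequality and a union bound give (i).

The counts in (ii) are sums of independent variables bounded by two, and are treated in the same way. Stop the Nelson–Aalen estimator when its risk set falls below $cm/\nu_x$. Until then, its compensator has density between $\theta_xe^{-h}$ and $\theta_xe^h$. Its martingale part has jumps at most $C\nu_x/m$ and predictable variation at most $C\nu_x^2/m$ on $[0,t_x]$. Bernstein's inequality for martingales completes (ii). Part (iii) fails with probability at most $2n^{-2}$. □

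PROOF OF THEOREM 1. Use the labeling of $a,b$ selected by the pilot fold, and write $m_x=m(x,\hat h_x)$. On $G$, if $\hat\omega_a,\hat\omega_b\le\ell^{-2}$, Lemma 2(ii) gives

$$m_x\ge c\hat\omega_x^{-2},\qquad |\hat t_x(u)/t_x-u|\le C\ell^{-3/2}\quad(u\le1/2).$$

With $\eta=s_0/(3J)$, it follows that

$$(\mathrm A.1)\qquad \frac{t_a}5\le s_0\le\frac{t_a}3,\qquad \frac{t_b}5\le s_K\le\frac{t_b}3,\qquad z_j\le\frac{s_0}2,\qquad z_{j+1}-z_j\ge\eta.$$

We begin with (b). On $G$, Lemma 2(ii) gives $\hat\omega_x\le C\omega_x$, so (A.1) holds. Lemma 1(a) and (b) then give $\Omega(2s_0,2s_K)\le C\omega$. Take a nearly optimal chain on this interval, halve its knots and double its calipers. Each original link has $V\ge c\omega^{-2}\ge\ell^3$. By Lemmas 1(c) and 2(i), the corresponding pilot count is at least $cV$ for every landmark. Hence $\hat\Omega\le C\omega$, which proves (b).

For (a), condition on the folds and the pilot data. We may assume that $\hat\omega\le\ell^{-2}$ and that $G$ has positive conditional probability, so that (A.1) holds.

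Let $R_b(s)$ be the number of end subjects within $\hat h_b$ of $b$ who are at risk at $s$. Put

$$H_j=\int_{z_j}^{s_K}R_b(s)\,ds,\qquad g_j=R_b/H_j,\qquad \pi_j=H_j\Big/\sum_{j'}H_{j'}.$$

On $G$, we have $\theta_bH_j\asymp m_b$ and $\pi_j\le C/J$, and $g_j$ is a nonincreasing probability density on $(z_j,s_K]$ bounded by $C/s_0$. The count $O_j$ has compensator $\theta_bH_j\{1+O(\hat h_b)\}$, and its martingale part has variance at most $Cm_b$. Therefore,

$$(\mathrm A.2)\qquad E\left[\left|\frac{\sum_jO_j}{\theta_b\sum_jH_j}-1\right|I_G\right]\le C\hat\omega.$$

Condition also on the end data, again assuming that $G$ remains possible. Since (2.3) is linear,

$$(\mathrm A.3)\qquad \frac{\hat H_j}{H_j}=\int g_j\,d\hat\Lambda_j=\int_{z_j}^{s_0}\beta_j\,d\hat A,$$

where $\beta_j$ is nonnegative, nonincreasing and determined by the bridge data. Its explicit form is given in (A.6) below. Set $\beta_j=0$ outside $(z_j,s_0]$, and let

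$$Z_j=\int\beta_j,\qquad U_j=\eta\beta_j(z_j+),\qquad \bar\beta=\sum_j\pi_j\beta_j.$$

Let $G'\supset G$ be the event that Lemma 2(i) and (iii) hold in the bridge fold. We show below that there are nonnegative variables $Z_j^0,U_j^0$ such that

$$(\mathrm A.4)\qquad
\begin{gathered}
E(Z_j^0-1)^2\le C\hat\omega^2,\qquad E(U_j^0)^2\le C,\\
E[(|Z_j-Z_j^0|+|U_j-U_j^0|)I_{G'}]\le C\hat\omega.
\end{gathered}$$

A single $\beta_j$ may concentrate near $z_j$, and averaging over landmarks removes this concentration. To see this, let $f\ge0$ and let $f^*$ be its one-sided Hardy–Littlewood maximal function. For $x\in(z_j-\eta,z_j)$, extend $\beta_j$ leftward to $x$ by the constant $\beta_j(z_j+)$. The extension is nonincreasing and has integral at most $Z_j+U_j$. Thus

$$\int\beta_jf\le(Z_j+U_j)f^*(x).$$

The intervals $(z_j-\eta,z_j)$ are disjoint by (A.1). Average over $x$, sum over $j$, and apply the Cauchy–Schwarz inequality together with $\|f^*\|_2\le2\|f\|_2$. By duality,

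$$\sqrt{s_0}\,\|\bar\beta\|_2\le C\Big\{J^{-1}\sum_j(Z_j+U_j)^2\Big\}^{1/2}.$$

Consequently, (A.4) gives $E[\sqrt{s_0}\|\bar\beta\|_2I_{G'}]\le C+CJ\hat\omega\le C$.

On $G$, for $s\le s_0$,

$$d\hat A(s)=\theta_a\{1+O(\hat h_a)\}\,ds+d\mathcal M(s),$$

where $\mathcal M$ is the stopped martingale in the proof of Lemma 2. It is independent of the bridge data, and $d\langle\mathcal M\rangle\le C\theta_a^2s_0\hat\omega^2\,ds$. Conditioning on the bridge data and using the martingale isometry, we obtain

$$(\mathrm A.5)\qquad
\begin{aligned}
E\left[\left|\frac{\sum_j\hat H_j}{\theta_a\sum_jH_j}-1\right|I_G\right]
&\le C\hat\omega+C\hat\omega\,E[\sqrt{s_0}\|\bar\beta\|_2I_{G'}]\\
&\le C\hat\omega.
\end{aligned}$$

Markov's inequality applied to (A.2) and (A.5), together with $P(G^c)\le1/n$, proves (a). □

PROOF OF (A.4). Fix a landmark and omit its index. For $t$ in link $k$, write $D(t)=D(z,s_{k-1},t,h_k)$ for the bridge count. Let $v_p(t)$ be the probability that bridge pair $p$ contributes to it. Put

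$$\bar D(t)=\sum_pv_p(t),\qquad r_k=1/\bar D(s_k),\qquad R=\sum_kr_k.$$

On link $k$, we have $1/\bar D(t)\le r_k$. By Lemma 2(i), $R\le C\hat\omega^2$, and by definition $\sum_k h_k\le\hat\omega$. In particular, $\ell R\le C\hat\omega$.

*Step 1: expansion in paths.* A *path* is a sequence of bridge pairs $p_1,\ldots,p_M$ whose first members are observed to fail at times $y_1>\cdots>y_M$, in links $k_1>\cdots>k_M$. We also require $\rho_{p_i}\le h_{k_i}$ for all $i$, and $Y'_{p_i}\ge y_{i+1}$ for $i<M$. Iteration of (2.3) gives

$$(\mathrm A.6)\qquad \beta(s)=g(s)+\sum_{\text{paths}}\frac{g(y_1)}{\prod_i\{1\vee D(y_i)\}}\,I\{Y'_{p_M}\ge s\}.$$

Call a path *regular* if $n^{-3}\le\theta_{p_i}y_i\le3\ell$ at every step. On $G'$, all paths are regular. Define $\beta^0$ by retaining only regular paths and replacing each factor $1/\{1\vee D(y_i)\}$ by

$$\theta'_{p_i}/\{\theta_{p_i}\bar D(y_i)\}.$$

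Let $Z^0=\int_z^{s_0}\beta^0$ and $U^0=\eta\beta^0(z+)$. A pair in a regular path has $\theta_p'\eta\le C$. Since $z+\eta\le s_0$, it satisfies

$$(\mathrm A.7)\qquad \eta P(Y_p'>z)\le C\int_z^{s_0}P(Y_p'\ge s)\,ds.$$

Introduce a Markov process, with law $Q$, that is independent of the data. Draw $y_1$ from $g$. Given $y_i=t$ in link $k$, draw $(p_i,y_{i+1})=(p,s)$ from the density

$$I\{\rho_p\le h_k\}\,\theta_p'P(Y_p\ge t)P(Y_p'\ge s)/\bar D(t),\qquad z<s\le s_{k-1}.$$

The label $p$ then has probability $v_p(t)/\bar D(t)$. Stop at the first $y_{M+1}\le s_0$. Sums over $i$ below run from $1$ to $M$.

Suppose each path term in $Z^0$ is multiplied by a nonnegative function $f$ of its labels, its times and the data of the pairs outside it. By independence of the subjects, the resulting sum has expectation

$$(\mathrm A.8)\qquad E_Q[f\,I\{\text{the labels are distinct and all steps are regular}\}],$$

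where $E_Q$ also averages over the data. The case $M=0$ represents the term $g$. For the path terms of $U^0$, the expectation is at most $C$ times (A.8), by (A.7).

*Step 2: spacing of the path times.* For bounded $f\ge0$, we claim that

$$(\mathrm A.9)\qquad E_Q\prod_i\{1+f(y_i)\}\le\exp\Big\{2\int_{s_0}^{s_K}f(t)\frac{dt}t\Big\},\qquad E_Q\sum_if(y_i)\le2\int_{s_0}^{s_K}f(t)\frac{dt}t.$$

Set $f=0$ on $(z,s_0]$, and let $\Phi(t)=\exp\int_z^tf(u)(u-z)^{-1}du$. The average of $(1+f)\Phi$ over $(z,t]$ is $\Phi(t)$. Every transition density is nonincreasing, and so is a mixture of uniform densities on such intervals. Hence $\Phi(y_i)\prod_{i'\le i}\{1+f(y_{i'})\}$ is a supermartingale with initial mean at most $\Phi(s_K)$. Since $z\le s_0/2$, this proves the first bound. The second follows by scaling $f$ to zero.

The same argument applies to the subsequent steps conditionally on $(y_i,p_i)$, with upper limit $s_{k_i-1}$.

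Next, let $t$ lie in link $k$ and let $t'$ lie in an earlier link. Let $v_p(t,t')$ be the probability that $p$ contributes to both counts. If this is positive, independence of the two members and condition 3 give

$$\frac{v_p(t,t')^2}{v_p(t)v_p(t')}\le C\,\frac{e^{\theta_p(t'-z)}-1}{e^{\theta_p(s_{k-1}-z)}-1}\le C\frac{t'}{s_{k-1}}.$$

The last inequality uses convexity. The events concerning each member are nested, so also $v_p(t)v_p(t')\le v_p(t,t')$. If $t'$ is in link $k'$, the Cauchy–Schwarz inequality yields

$$(\mathrm A.10)\qquad \frac{\sum_pv_p(t)v_p(t')}{\bar D(t)\bar D(t')}\le\frac{\sum_pv_p(t,t')}{\bar D(t)\bar D(t')}\le C(r_k+r_{k'})\sqrt{t'/s_{k-1}}.$$

Let $\chi(x)=\min(x,1/x)^{1/2}$ and $\phi(x)=\min(1,n^3x,n^3/x)$. Define

$$\Xi=R+\sum_kr_k\sum_i\{\chi(y_i/s_{k-1})+\chi(y_i/s_k)\},\qquad \Gamma=\sum_kr_k\sum_i\phi(y_i/s_{k-1}).$$

Both functions are bounded by one, with $\int_0^\infty\chi(x)\,dx/x=4$ and $\int_0^\infty\phi(x)\,dx/x\le C\ell$. Thus (A.9) gives

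$$(\mathrm A.11)\qquad E_Qe^{\Xi/R}\le C,\qquad E_Qe^{\Gamma/(\ell R)}\le C.$$

We may assume $K\ge1$ here, since (A.4) is immediate otherwise. Finally, $s_{k_i-1}\ge y_{i+1}$ implies

$$(\mathrm A.12)\qquad \sum_{i:k_i>k}\sqrt{s_k/s_{k_i-1}}\le1+\sum_i\chi(y_i/s_k).$$

*Step 3: moments of $Z^0$ and $U^0$.* We have $v_p(t)\le\min(\theta_p't,e^{-\theta_pt})$. The $Q$-probability of an irregular step in link $k$ is therefore at most $Cn^{-2}r_k$.

By the conditional form of (A.9) and by (A.10), the probability of a repeated label is at most

$$CE_Q\sum_i\sum_{k<k_i}(r_{k_i}+r_k)\int_{s_{k-1}}^{s_k}\sqrt{t/s_{k_i-1}}\,\frac{dt}t\le CE_Q\Xi\le CR.$$

Here we used (A.12), (A.11) and the fact that each link is visited at most once. It follows from (A.8) that

$$(\mathrm A.13)\qquad EZ^0\ge1-CR.$$

For second moments, replace the data used in each link by a separate independent copy of the bridge data. This cannot decrease $E(Z^0)^2$ or $E(U^0)^2$. Indeed, expand either square as a sum over two paths, indexed by their labels and links. A term that assigns one pair to two different links was originally zero, since a subject fails only once. Every other term retains its expectation.

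With these independent copies, $\beta^0=\beta_{(0)}$ is obtained from $\beta_{(K)}=g$ by the recursion

$$\beta_{(k-1)}(s)=\beta_{(k)}(s)+\sum_p\frac{\theta_p'\beta_{(k)}(Y_p)}{\theta_p\bar D(Y_p)}I\{Y_p'\ge s\},\qquad z<s\le s_{k-1}.$$

The sum is over pairs in copy $k$ with $\rho_p\le h_k$ whose first member has a regular observed failure in link $k$. Each $\beta_{(k)}$ is nonincreasing.

Put $Z_{(k)}=\int_z^{s_k}\beta_{(k)}$ and condition on the copies $k+1,\ldots,K$. The pairs contribute independent nonnegative amounts to $Z_{(k-1)}$, with total mean at most $\int_{s_{k-1}}^{s_k}\beta_{(k)}$. By monotonicity, each contribution is at most $Cr_kZ_{(k)}$. Thus $Z_{(k-1)}$ has conditional mean at most $Z_{(k)}$ and conditional variance at most $Cr_kZ_{(k)}^2$. Hence

$$EZ_{(k)}^2\le e^{CR}\qquad\text{for all }k.$$

Together with (A.13), this gives $E(Z^0-1)^2\le CR$ for the original data.

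By (A.7), there is a constant $C_1$ for which

$$\eta\beta_{(k)}(z+)-C_1\int_z^{s_0}\beta_{(k)}$$

is a supermartingale as $k$ decreases. It starts below $C$. The preceding argument bounds the conditional variances of its increments by $Cr_kZ_{(k)}^2$. Thus $\eta\beta_{(0)}(z+)$ is bounded by $C+C_1Z_{(0)}$ plus a martingale of variance at most $CR$. This proves $E(U^0)^2\le C$.

*Step 4: the random denominators.* Return to the original data. On $G'$,

$$|D(y_i)/\bar D(y_i)-1|\le C\sqrt{\ell r_{k_i}}\le1/2.$$

The ratio of a path's weight in $\beta$ to its weight in $\beta^0$ is then

$$W=\prod_i\frac{\theta_{p_i}\bar D(y_i)}{\theta'_{p_i}D(y_i)}.$$

Among the pairs in the path, only $p_i$ can contribute to $D(y_i)$. For $i'>i$, the first member of $p_{i'}$ has failed before $y_i$. For $i'<i$, its second member is still at risk at $y_i$.

For a pair outside the path, let

$$X_p=\sum_i\frac{I\{p\text{ contributes to }D(y_i)\}}{\bar D(y_i)}.$$

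Put $X=\sum_p(X_p-EX_p)$, with the sum over these pairs and with the labels and times held fixed. Regularity gives $v_{p_{i'}}(y_i)\le\phi(y_{i'}/s_{k_i-1})$, so the means omitted for pairs in the path sum to at most $\Gamma$. Expanding the logarithm, we find that

$$|W-1|I_{G'}\le e^\Theta-1,\qquad \Theta=|X|+\Gamma+\hat\omega+C\ell R.$$

The variable $\Theta$ uses only the labels, the times and the data outside the path, so (A.8) applies.

The $X_p$ are independent and lie in $[0,R]$. By (A.10) and (A.12), $\sum_pEX_p^2\le C\Xi$. Consequently, for fixed labels and times,

$$EX^2\le C\Xi,\qquad Ee^{2|X|}\le2e^{C\Xi}.$$

Now (A.11) gives $E_Q\Theta^2\le C\hat\omega^2$ and $E_Qe^{2\Theta}\le C$. Therefore,

$$E_Q(e^\Theta-1)\le E_Q(\Theta e^\Theta)\le C\hat\omega.$$

By (A.8) and its analogue for $U^0$, this is the last assertion of (A.4). □

PROOF OF THEOREM 2. Put $\epsilon=\min\{\omega,\rho(a,b),\ell^{-1}\}$, and assume $\epsilon>0$. Let $c_1$ and $\lambda$ be small constants. We construct a model with parameters $(\psi,\Lambda_0)$ and a mixture of models in $\mathcal N$ whose targets all differ from $\alpha$ by at least $c\epsilon$. It suffices to make the total variation distance between the two data distributions at most $1/3$.

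We use the following formula. If two observations have the same censoring hazard, and failure hazards $\theta_i$ and $\theta_ie^{f(t)}$ with $|f|\le1$, their Kullback–Leibler divergence is

$$(\mathrm A.14)\qquad \int_0^\tau(e^f-1-f)\theta_iP(Y_i\ge t)\,dt\le\int_0^\tau f^2\,dF_i.$$

Suppose first that $\omega_x\ge c_1\epsilon$ for $x=a$ or $b$. With $h=c_1\epsilon/2$, we have $m(x,h)\le h^{-2}$. Add $\lambda\{h-\rho(\cdot,x)\}_+$ to $\psi$, and use no censoring before $\tau$. The target changes by $\lambda h$, while the total divergence is at most $C\lambda^2$. Pinsker's inequality completes this case.

Otherwise, label the points so that $t_a\le t_b$. For small $c_1$, Lemma 1 gives $\Omega(t_a,t_b/8)\ge\epsilon/2$.

*Step 1: a perturbation of the baseline.* For $t_a<t\le\tau$, define

$$B(t)=\min\left[\frac\epsilon4,\ \inf_{\text{chains from }t_a\text{ to }t}\sum_k\left\{h_k+\frac1{\epsilon V(s_{k-1},s_k,h_k)}\right\}\right].$$

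Set $B=0$ up to $t_a$, and keep it constant after $\tau$. It is nondecreasing. Since $\sqrt R\le R/\epsilon+\epsilon/4$, we have $B(t_b/8)=\epsilon/4$. Appending a link with caliper $\Delta/2$ shows that, for $s<t\le\tau$,

$$(\mathrm A.15)\qquad 0<\Delta\le B(t)-B(s)\quad\Longrightarrow\quad V(s,t,\Delta/2)\le\frac2{\epsilon\Delta}.$$

For integers $k$, put $u_k=2^kt_a$ and $q_k=B(u_k)-B(u_{k-1})$. Then $\sum_k q_k=\epsilon/4$, and $q_k>0$ only if $2t_a\le u_k<t_b/4$. Let

$$w_k(x)=\min[1,\{\log_2(t_x/u_{k-1})\}_+],$$

and define

$$d\tilde\Lambda_0(t)=\exp\Big(\lambda\sum_kq_kI\{t>u_k\}\Big)dt,\qquad \psi^*=\psi-\lambda\sum_kq_kw_k.$$

The function $\psi^*$ is $3/4$-Lipschitz, and $\psi^*(b)-\psi^*(a)=\alpha-\lambda\epsilon/4$. The log hazard of subject $i$ changes by

$$\lambda\sum_kq_k\varphi_{ik}(t),\qquad \varphi_{ik}(t)=I\{t>u_k\}-w_k(x_i).$$

*Step 2: division of the perturbation.* Define $k(i)$ by $u_{k(i)-1}<t_{x_i}\le u_{k(i)}$. Let $\Delta_{ik}$ be the sum of the $q_{k'}$ with indices between $k$ and $k(i)$, inclusive. Write the change in log hazard as $f_i^0+f_i^1$, where $f_i^0$ contains the terms with $\Delta_{ik}<4\rho_i$. The function $f_i^0$ is nondecreasing, and

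$$(\mathrm A.16)\qquad |f_i^0|\le\lambda\min(8\rho_i,\epsilon).$$

We will conceal $f_i^0$ by censoring. First we show that $f_i^1$ carries little information.

For $q_k>0$, let $v_{ik}=F_i(u_k)S_i(u_k)$. If $k<k(i)$, then $\varphi_{ik}=-I\{t\le u_k\}$ and $\theta_iu_k\le1$. If $k>k(i)$, then $\varphi_{ik}=I\{t>u_k\}$ and $\theta_iu_k\ge1$. If $k=k(i)$, then $v_{ik}\ge c$. The probabilities of the indicated tails decrease at least geometrically away from $k(i)$. Hence

$$\int_0^\tau|\varphi_{ik}\varphi_{ik'}|\,dF_i\le C2^{-|k-k'|/2}\sqrt{v_{ik}v_{ik'}},$$

and so

$$(\mathrm A.17)\qquad \sum_i\int_0^\tau(f_i^1)^2dF_i\le C\lambda^2\sum_{k:q_k>0}q_k^2\sum_{i:\rho_i\le\Delta_{ik}/4}v_{ik}.$$

Fix $k$ and $\Delta=2^jq_k$, with $j\ge0$. Consider the subjects in the inner sum with $\Delta\le\Delta_{ik}<2\Delta$. They all have $\rho_i\le\Delta/2$.

For those with $k(i)\ge k$, let $k'\ge k$ be the smallest index such that $q_k+\cdots+q_{k'}\ge\Delta$. Then $u_{k'}<\tau$ and $k'\le k(i)$, so $\theta_iu_{k'}\le2$. It follows that

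$$v_{ik}\le CF_i(u_{k-1})S_i(u_{k'}).$$

For those with $k(i)<k$, let $k'\le k$ be the largest index such that $q_{k'}+\cdots+q_k\ge\Delta$. Then $k'\ge k(i)$ and $\theta_iu_{k'-1}\ge1/2$, so

$$v_{ik}\le CF_i(u_{k'-1})S_i(u_k).$$

In each case, (A.15) bounds the sum over these subjects by $C/(\epsilon\Delta)$. Summing over $j$ bounds the inner sum in (A.17) by $C/(\epsilon q_k)$. Thus

$$(\mathrm A.18)\qquad \sum_i\int_0^\tau(f_i^1)^2dF_i\le C\lambda^2.$$

*Step 3: concealment by censoring.* Put $\sigma_i=\sqrt\lambda\min(8\rho_i,\epsilon)$. For small $\lambda$, the open balls of radii $4\sigma_i$ about the $x_i$ are disjoint. At most two contain $a$ or $b$. For those subjects, reset $\sigma_i=0$ and move all of $f_i^0$ into $f_i^1$. This preserves (A.18).

For signs $\xi_i$, define

$$\tilde\psi(x)=\psi^*(x)+\sum_i\xi_i\{\sigma_i-\rho(x,x_i)/4\}_+.$$

Since $4\sigma_i\le\rho_i/2$, the added function is $1/4$-Lipschitz. Thus $(\tilde\psi,\tilde\Lambda_0)$ satisfies the requirements of $\mathcal N$. Its target is $\alpha-\lambda\epsilon/4$, and $\tilde\psi(x_i)=\psi^*(x_i)+\xi_i\sigma_i$.

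If $\sigma_i=0$, take $C_i=\tau$ under both hypotheses. Otherwise, define $\pi_i(t)$ by

$$\pi_i(t)e^{\sigma_i}+\{1-\pi_i(t)\}e^{-\sigma_i}=e^{-f_i^0(t)}.$$

By (A.16), $\pi_i$ is nonincreasing and equals $1/2+O(\sqrt\lambda)$. Draw the signs independently, with $P(\xi_i=1)=\pi_i(0)$. Put $t_i^*=\min(\tau,3\ell/\theta_i)$. For $t\le\tau$, let $P(C_i\ge t)$ equal, according to the sign,

$$G_i^+(t)=\frac{\pi_i(t)\{1-\pi_i(0)\}}{\pi_i(0)\{1-\pi_i(t)\}},\qquad G_i^-(t)=\exp\{-2\sinh(\sigma_i)e^{\psi^*(x_i)}\tilde\Lambda_0(t\wedge t_i^*)\}.$$

Place the remaining mass at $\tau$. Both functions are nonincreasing and left continuous. Since $\epsilon\ell\le1$, both are at least $1-C\sqrt\lambda\ge\sqrt\kappa$.

For $t\le t_i^*$, Bayes' formula gives $P(\xi_i=1|Y_i\ge t)=\pi_i(t)$. The failure hazard of the mixture on this interval is therefore exactly $\theta_ie^{f_i^1(t)}$.

Under $(\psi,\Lambda_0)$, give subject $i$ the censoring hazard of the mixture. Before $\tau$, this is a weighted average of the hazards of $G_i^+$ and $G_i^-$. The probability of complete follow-up is thus at least $G_i^+(\tau)G_i^-(\tau)\ge\kappa$.

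Both data distributions are products over subjects. Stop observation of subject $i$ at $t_i^*$, defined in the same way when $\sigma_i=0$. By (A.14) and (A.18), the stopped data have divergence at most $C\lambda^2$. Under $(\psi,\Lambda_0)$, stopping changes the data with probability at most $n^{-2}$. The total variation distance is therefore at most $C\lambda+n^{-2}\le1/3$. This proves the lower bound.

It remains to compare $\tilde\omega$ with $\omega$. For any model in $\mathcal N$, we have

$$\tilde\omega_x\le C\omega_x,\qquad e^{-1/5}\le\tilde t_x/t_x\le e^{1/5},\qquad \tilde V(s/2,t/2,h)\ge cV(s,t,h).$$

With $t_a\le t_b$, the last inequality gives $\tilde\Omega(t_a/2,t_b/2)\le C\Omega(t_a,t_b)$. Lemma 1(b), applied in the new model, covers the remaining interval up to $\tilde t_a\vee\tilde t_b$ at cost $C(\omega_a+\omega_b)$. Lemma 1(a) completes the proof. □

PROOF OF COROLLARY 1. Here $\omega_x^2=1/(n_x\nu_x)$, and only zero calipers are useful. Write $V(s,t)=V(s,t,0)$.

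For $s\le u\le t$, considering $\theta_iu\le1$ and $\theta_iu>1$ separately gives

$$F_i(s)S_i(t)\le C(s/u+u/t)F_i(u)S_i(u).$$

It follows that $\int_s^t\{uV(u,u)\}^{-1}du\le C/V(s,t)$. Summing over links bounds the integral in (3.1) by $C\Omega(t_a,t_b)^2$.

Conversely, $V(s,2s)\ge V(u,u)/4$ for $2s\le u\le4s$. A dyadic chain therefore bounds $\Omega(t_a,t_b/8)^2$ by a constant times that integral. Lemma 1(b) covers $[t_b/8,t_b]$. □

PROOF OF COROLLARY 2. Put $\bar n=n/L^d$. For the random design, we use Chernoff bounds for sums of increasing functions of cell counts. These are valid because multinomial counts are negatively associated [17].

Suppose that $r\le\ell^{-2}$. Counting points in balls gives $\omega_x\le C\bar n^{-1/(d+2)}$. Partition the covariate space into cubes of side $1/\lceil L\rceil$.

Consider a level $y$ between $\psi(a)$ and $\psi(b)$, at distance $j$ from the nearer of them. We claim that $\{\psi=y\}$ meets at least $cN_j$ cubes, where $N_j=(1+j)^{d-1}$. Shrink $[0,1]^d$ by the factor $j/L$ toward $a$, and also toward $b$. The resulting cubes are translates, and $\psi-y$ has opposite weak signs on them. Every segment joining corresponding points meets the level set. Projection along $b-a$ proves the claim.

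For a link $(s,t]$, take $y=-\log t$. Subjects in the cubes just counted have $F_i(s)S_i(t)\ge cs/t$. If all links but the last have the same logarithmic length, at least one, then

$$\sum_{\text{links}}\frac1{N_j\bar n}\le R_0,\qquad R_0=\begin{cases}CL^2/n,&d=1,\\ C\ell/\bar n,&d\ge2.\end{cases}$$

Since $r\le\ell^{-2}$, we have $R_0\le Cr^2$. Links of logarithmic length one with zero calipers settle the duplicated grid.

On the ordinary grid, use calipers $C\bar n^{-1/d}$ and logarithmic length $u$. The cost is at most

$$C\bar n^{-1/d}(1+L/u)+C(e^uR_0)^{1/2}.$$

Take $u=1$ if $d=1$, and $u=\frac18\log\bar n$ otherwise. In the latter case $\bar n\ge cn^{1/3}$, so $u\asymp\ell$. The cost is at most $Cr$ in both cases.

For the random design, use logarithmic length one and calipers

$$h_j=\min\{\bar n^{-1/d},\ (rN_j\bar n^2)^{-1/(d+1)}\}.$$

Their sum is at most $C\{L^2/(r\bar n^2)\}^{1/(d+1)}\le Cr$. Divide the relevant cubes into cells of $\rho$-diameter between $h_j/4$ and $h_j$. The expected number of cells containing at least two points is at least

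$$cN_j\bar n^2h_j^d\ge c\min\{N_j\bar n,\ 1/(rh_j)\}\ge c\ell^4.$$

With probability tending to one, all these counts are at least half their means. Then $\sum1/V\le CR_0+Cr\sum h_j\le Cr^2$. This proves the upper bounds.

For the lower bounds, take the stated linear $\psi$ and suppose that $\omega\le\ell^{-2}$. Balls of radius $h$ about $a$ and $b$ contain at most $C(\bar nh^d+\ell)$ points, so $\omega\ge c\bar n^{-1/(d+2)}$. Each slab on which $\psi$ varies by one contains at most $Cn/L$ points. Summing over slabs gives

$$V(s,t,h)\le C(s/t)n/L.$$

Take a chain of cost at most $2\omega$, and let $u_k$ be the logarithmic lengths of its links, so that $\sum_k u_k=L/2$. Then

$$\omega^2\ge c(L/n)\sum_ke^{u_k}\ge cL^2/n.$$

On the ordinary grid, each link has $V\ge1$. This forces $u_k\le C\ell$ and $h_k\ge cLn^{-1/d}$. Hence $\omega\ge cL^2n^{-1/d}/\ell$.

In the random design, any two points within distance $h$ share a cell in one of $2^d$ shifted grids of $\rho$-mesh $4h$. Apply Chernoff bounds to the numbers of points in multiply occupied cells, for dyadic $h$ between $n^{-2}$ and $\bar n^{-1/d}$. With probability tending to one, for every $h$, each slab has at most $C(n\bar nh^d/L+\ell)$ subjects with $\rho_i\le h$.

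Each link of our chain has $V\ge\ell^4/4$, so the term $\ell$ can be absorbed. Hölder's inequality now gives

$$
\begin{aligned}
\omega^{d+2}
&\ge\frac{cL}{n\bar n}\Big(\sum_ke^{u_k}h_k^{-d}\Big)\Big(\sum_kh_k\Big)^d\\
&\ge\frac{cL}{n\bar n}\Big(\sum_ke^{u_k/(d+1)}\Big)^{d+1}
\ge c\Big(\frac{L^{d+1}}n\Big)^2.\qquad\square
\end{aligned}
$$
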